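\documentclass[twoside,leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wa}{\mathbf{a}}
\newcommand{\wb}{\mathbf{b}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{\Large Linear-Sized Spectral Sparsifiers and the Interchange Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batson, Spielman, and Srivastava proved that every undirected, weighted graph on $n$ vertices has an $\epsilon$-spectral sparsifier with $O(n/\epsilon^2)$ edges, and Paschalidis and Zhuang rederived this from the solution of the Kadison-Singer problem. The Laplacian is the image of the group algebra element $\sum w_{xy}(1-(x\,y))$ in one particular representation of the symmetric group. We show that a sparsifier with $O(n/\epsilon^2)$ edges and spectral error $\epsilon$ can be chosen to approximate this element within a factor $1\pm\epsilon^{c}$ in all unitary representations at once, where $c>0$ is a very small absolute constant. Consequently, $n\cdot\mathrm{poly}(1/\epsilon)$ edges suffice to preserve, within $1\pm\epsilon$, the Dirichlet form of the interchange process and the swap Hamiltonians of every local dimension. The result is existential. Its main ingredient is that the swap correlations of any quantum state are entrywise close to inner products of vectors whose lengths depend only on the accuracy. This lets us pass to all representations from a classical problem, the sparsification of $p$-th power energies for one fixed $p$.
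\end{abstract}

\section{Introduction}

A sparsifier of a weighted graph is a reweighted subgraph with few edges that can stand in for the graph in some family of computations. Two things measure its quality: how many edges it keeps, and how large that family is. The sparsifiers of Bencz\'ur and Karger \cite{BK} preserve the weight of every cut. Later work both enlarged the family and reduced the number of edges to linear in the number of vertices. Here we keep the linear size and enlarge the family from the energies of one particle moving on the graph to the energies of arbitrarily many particles that exchange places along its edges.

Throughout, $G=(V,E,w)$ is an undirected graph with $n$ vertices, $m$ edges, and positive weights. Each edge $e=\{x,y\}$ has a fixed arbitrary orientation, and $\nabla f(e)=f(x)-f(y)$.

\subsection{Spectral Sparsification.}

The Laplacian $L_G$ is the symmetric matrix with quadratic form $f^TL_Gf=\sum_e w_e\nabla f(e)^2$. Spielman and Teng \cite{ST} asked that a sparsifier preserve this form.

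\begin{definition}[Spectral approximation]
A weighted graph $H$ on $V$ is an \emph{$\epsilon$-spectral approximation} of $G$ if $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$ in the positive semidefinite order.
\end{definition}

Sampling by effective resistances achieves this with $O(n\log n/\epsilon^2)$ edges \cite{SS}. Batson, Spielman, and Srivastava (BSS) removed the logarithm.

\begin{theorem}[\cite{BSS}; Theorem 1.1 of \cite{PZ}]\label{th:BSS}
For $0<\epsilon<1$, every $G$ has a reweighted subgraph with $O(n/\epsilon^2)$ edges that is an $\epsilon$-spectral approximation of $G$.
\end{theorem}

Paschalidis and Zhuang \cite{PZ} deduced Theorem \ref{th:BSS} from the solution of the Kadison-Singer problem by Marcus, Spielman, and Srivastava (MSS) \cite{MSS}. They closed by asking whether stronger notions of approximation also admit sparsifiers of linear size. The notions they named come from directed graphs, while ours comes from particle systems.

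\subsection{Connections to the Interchange Process.}

Let $\mathfrak S_V$ be the group of permutations of $V$, and let $(x\,y)$ denote a transposition.

\begin{definition}[Interchange approximation]
For a finite-dimensional unitary representation $\pi$ of $\mathfrak S_V$, put
\[
\Delta_G^\pi=\sum_{\{x,y\}\in E}w_{xy}\bigl(I-\pi((x\,y))\bigr).
\]
A weighted graph $H$ on $V$ is an \emph{$\epsilon$-interchange approximation} of $G$ if
\[
(1-\epsilon)\Delta^\pi_G\preceq\Delta^\pi_H\preceq(1+\epsilon)\Delta^\pi_G\qquad\text{for every }\pi.
\]
\end{definition}

When $\pi$ permutes the coordinates of $\C^V$, we have $\Delta_G^\pi=L_G$. Other choices of $\pi$ give other familiar operators.
\begin{itemize}
\item The action on $k$-element subsets gives the Laplacian of the level-$k$ Kikuchi graph, which is the state graph of the $k$-particle exclusion process.
\item The action on $(\C^q)^{\otimes V}$ gives the swap (Heisenberg) Hamiltonian of local dimension $q$. For $q=2$ this is the Quantum Max-Cut Hamiltonian.
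\item The regular representation gives the Dirichlet form of the \emph{interchange process}, in which $n$ distinct particles occupy the vertices and each edge $e$ swaps its two particles at rate $w_e$.
\end{itemize}

The BSS and MSS theorems are about sums of rank-one matrices, and the number of terms they retain is proportional to the dimension. In the regular representation the dimension is $n!$ and each term has rank $n!/2$, so they give no sparsification directly.

\subsection{Our Contribution.}

We prove the following strengthening of Theorem \ref{th:BSS}.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that, for $0<\epsilon<1$, every $G$ has a reweighted subgraph with $O(n/\epsilon^2)$ edges that is both an $\epsilon$-spectral approximation and an $\epsilon^c$-interchange approximation of $G$.
\end{theorem}

Replacing $\epsilon$ by $\epsilon^{1/c}$ gives linear size at any prescribed accuracy.

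\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that, for $0<\epsilon<1$, every $G$ has a reweighted subgraph with $O(n/\epsilon^{C})$ edges that is an $\epsilon$-interchange approximation of $G$.
\end{corollary}

A single subgraph thus serves for every number of particles and every local dimension. The dependence on $n$ is optimal, because connectivity must be preserved. The result has two limitations: our value of $c$ is extremely small, and the proof does not supply an efficient algorithm.

The argument passes through the $p$-energies $\sum_e w_e|\nabla f(e)|^p$. In Section \ref{sec:p} we repeatedly remove a constant fraction of the edges while controlling both the Laplacian and one fixed $p$-energy. As in \cite{PZ}, the control of the Laplacian comes from a form of the MSS theorem. Section \ref{sec:swap} contains the main new idea. We show that the expectations of swaps in a quantum state are close to inner products of bounded vectors, with no dependence on the local dimension or on $n$. The vectors are built from square roots of reduced density matrices on a random half of the sites. In Section \ref{sec:gen} we apply this at every distance scale, and conclude that any good enough approximation of the $p$-energy, for a suitable absolute constant $p$, is an interchange approximation.

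\subsection{Related Work.}

The closest earlier result is due to Basu, Brakensiek, Kothari, and Putterman \cite{BBKP}. They sparsify the representation $(\C^2)^{\otimes V}$ with $\widetilde O(n/\epsilon^2)$ edges, where the tilde hides powers of $\log n$, and they do so in near-linear time for unweighted graphs. They use an inequality of Alon and Kozma \cite{AK} for the interchange process, which rests on the octopus inequality \cite{CLR}. Corollary \ref{cor:main} has no logarithms and covers all representations, but its dependence on $\epsilon$ is worse. Interchange approximation is also spectral approximation of a Cayley graph of $\mathfrak S_V$. The general bound of $O(\log^4|\Gamma|/\epsilon^2)$ generators for a group $\Gamma$ \cite{HLMPZ} exceeds $n^2$ in this case, and the optimal bound of \cite{BKMT} is for abelian groups.

For the notions named in \cite{PZ}, linear size has been reached for unit-circle approximation of undirected graphs \cite{LWZ} and for Eulerian digraphs \cite{PSZZ}. We take from the latter paper its way of partitioning a weighted graph. Sparsification by repeated partial coloring is due to Reis and Rothvoss \cite{RR20}. Section \ref{sec:swap} is in the spirit of the product-state approximations of Brand\~ao and Harrow \cite{BH}, whose errors grow with the local dimension. Averages of transpositions, which we use there, are a standard tool for the infinite symmetric group \cite{Ok}.

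\section{Linear-sized sparsifiers for $p$-energies}\label{sec:p}

Call $H$ a \emph{$(\delta,p)$-approximation} of $G$ if, for every $f:V\to\R$, the $p$-energy of $f$ in $H$ is within a factor $1\pm\delta$ of its $p$-energy in $G$. The goal of this section is the following theorem.

\begin{theorem}\label{th:p}
For each integer $p\ge2$ there is $c_p>0$ such that, for $0<\epsilon<1$, every $G$ has a reweighted subgraph with $O_p(n/\epsilon^2)$ edges that is both an $\epsilon$-spectral approximation and an $(\epsilon^{c_p},p)$-approximation of $G$.
\end{theorem}

We write $A\lesssim B$ for $A=O(B)$. In this section the implied constants may depend on $p$, and we set
\[
k=p+1,\quad r=6k+7,\quad \gamma=\frac1{2r},\quad h=\frac{1-2^{-\gamma}}{12},\quad c_p=\frac1{2(k+1)(2k+3)}.
\]
For an integer $D\ge2$, a \emph{$D$-piece} is an unweighted graph $K$ on $N\ge2$ vertices, of maximum degree at most $D$, in which every set $S$ with $|S|\le N/2$ has at least $hD|S|^{1-\gamma}$ outgoing edges. In particular, $K$ is connected.

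We first find pieces inside $G$. The procedure follows the nested partitioning of Peng, Sachdeva, Zhang, and Zhao \cite{PSZZ}, which builds on \cite{AALO}.

\begin{lemma}\label{lem:pieces}
Suppose $m\ge2n$ and let $D=\lceil m/n\rceil$. After splitting the vertices of $G$ into copies, one can find a family of subgraphs $K$ that are $D$-pieces, each with a scale $W_K>0$ and a set of \emph{target edges}, such that:
\begin{enumerate}
\item the target sets are disjoint and contain at least $m/2$ edges in total;
\item every target edge $e$ of $K$ has $W_K\le w_e<2W_K$;
\item every edge $e$ has $\sum_{K\ni e}W_K\le2w_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the vertices into copies that meet at most $D$ edges each. At most $n+2m/D\le3n$ copies are needed. Now go through the dyadic weight classes $[W,2W)$ from lightest to heaviest, doing the following for each.

As long as some component has a set $S$, containing at most half of its vertices, with fewer than $hD|S|^{1-\gamma}$ outgoing edges, discard those edges. Then record each component that has an edge of the current class, with scale $W$ and with its edges of that class as targets. Finally, remove all edges of the current class.

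An edge $e$ lies in at most one piece of each scale, and only at scales $W\le w_e$. This gives the third property, and the second is immediate. For the first, charge $hD|S|^{-\gamma}$ to each vertex of $S$ whenever $S$ is cut off. The successive sets in which a vertex is charged at least halve in size, so it pays at most $hD/(1-2^{-\gamma})=D/12$ in all. Hence at most $nD/4\le m/2$ edges are discarded, and all other edges become targets.
\end{proof}

On a $D$-piece, let $P=I-L_K/(2D)$. This matrix is doubly stochastic and positive semidefinite. Let $\Pi$ be the orthogonal projection onto constant functions, and let $\one_z$ be the indicator of the vertex $z$. The next lemma is the classical argument of Nash \cite{Nash}.

\begin{lemma}\label{lem:heat}
On a $D$-piece, $\|(P^t-\Pi)\one_z\|_2^2\lesssim(1+t)^{-r}$ for all vertices $z$ and integers $t\ge0$.
\end{lemma}

\begin{proof}
If $g\ge0$ is supported on $s\le N/2$ vertices, then integrating over the level sets of $g^2$ and applying Cauchy-Schwarz gives
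\begin{equation}\label{eq:cheeger}
hDs^{-\gamma}\|g\|_2^2\le\|\nabla(g^2)\|_1\le(g^TL_Kg)^{1/2}(2D)^{1/2}\|g\|_2.
\end{equation}
Let $f=(P^t-\Pi)\one_z$ and suppose $\sigma_t=\|f\|_2^2>0$. The function $f$ has mean zero and $\|f\|_1\le2$. So a median $\mu$ of $f$ satisfies $\|f-\mu\|_1\le2$ and $\|f-\mu\|_2^2\ge\sigma_t$. Let $f'$ be the positive or negative part of $f-\mu$, chosen so that $\|f'\|_2^2\ge\sigma_t/2$.

The function $g=(f'-\sigma_t/16)_+$ has $\|g\|_2^2\ge\sigma_t/4$ and is supported on at most $\min\{N/2,32/\sigma_t\}$ vertices. By \eqref{eq:cheeger}, $f^TL_Kf\ge g^TL_Kg\gtrsim D\sigma_t^{1+1/r}$. Therefore
\[
\sigma_{t+1}\le f^TPf\le\sigma_t-c'\sigma_t^{1+1/r}
\]
for some $c'>0$ depending only on $p$. By convexity, $\sigma_t^{-1/r}$ grows by at least $c'/r$ at each step. Since $\sigma_0\le1$, the lemma follows.
\end{proof}

We will need to control very many linear functionals of the edge weights. A union bound over the whole graph would cost a logarithm, so we count the functionals that involve each given edge instead.

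\begin{definition}[Dictionary]
A \emph{dictionary of mass $\omega$} on an edge set is a countable indexed family of edge vectors $g$, with costs $\cost(g)\ge0$, such that $\sum_{g:\,g(e)\ne0}\exp(-\cost(g))\le\omega$ for every edge $e$. A vector has \emph{price} at most $t$ if it is a sum of members with pairwise disjoint supports and total cost at most $t$.
\end{definition}

Dictionaries can be closed under sums and entrywise nonlinear maps by counting connected families. Bilu and Linial \cite{BL} use connectedness for a similar purpose, and the count below is the standard one from cluster expansions \cite{KP}.

\begin{lemma}\label{lem:closure}
Let $\mathcal D$ be a dictionary of mass $\omega$, and let $\phi:\R\to\R$ satisfy $\phi(0)=0$. There is a dictionary $\mathcal D'$ of mass $\omega$ such that, for every finite set $\mathcal C$ of members of $\mathcal D$, the vector $\phi(\sum_{g\in\mathcal C}g)$ has $\mathcal D'$-price at most
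\[
t(\mathcal C)=\sum_{g\in\mathcal C}\bigl(\cost(g)+\omega|\supp g|\bigr).
\]
\end{lemma}

\begin{proof}
Write $g\sim g'$ if the supports of $g$ and $g'$ meet. For every finite set $\mathcal C$ that is connected under this relation, put $\phi(\sum_{g\in\mathcal C}g)$ in $\mathcal D'$ with cost $t(\mathcal C)$. The price bound follows by splitting a general $\mathcal C$ into components.

Let $Z_s(g)$ be the sum of $\exp(-t(\mathcal C))$ over connected sets $\mathcal C\ni g$ of size at most $s$. We claim that $Z_s(g)\le\exp(-\cost(g))$, which is trivial for $s=0$. Each component of $\mathcal C\setminus\{g\}$ contains a neighbor of $g$, so by induction
\[
Z_{s+1}(g)\le e^{-\cost(g)-\omega|\supp g|}\prod_{g'\sim g}\bigl(1+Z_s(g')\bigr)\le e^{-\cost(g)}.
\]
The last step uses $\sum_{g'\sim g}\exp(-\cost(g'))\le\omega|\supp g|$. A member of $\mathcal D'$ that is nonzero at $e$ comes from a set containing some $g$ with $g(e)\neq0$. Hence $\mathcal D'$ has mass $\omega$.
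\end{proof}

\begin{lemma}\label{lem:dict}
Let $K$ be a $D$-piece and let $\eta=D^{-c_p}$. There is a dictionary of mass $1/16$ on $E(K)$ with the following property. For every $v:V(K)\to[-\frac12,\frac12]$, writing $B=\|\nabla v\|_k^k$, some $y\in[0,1]^{E(K)}$ has price $O(\eta^2B)$ and satisfies
\[
\bigl\|y-|\nabla v|^{k+1}\bigr\|_1\lesssim\eta B.
\]
\end{lemma}

\begin{proof}
We describe $v$ from coarse scales to fine ones, erasing small gradients after each scale. Put $\zeta=\eta^{k+1}/24$ and, for $j\ge0$,
\[
P_j=P^{2^j-1},\quad\theta_j=\zeta4^{-j},\quad R_j=\zeta^{-k}8^{jk},\quad a_j=\zeta^{2k+3}4^jR_j,\quad\omega_j=D^{-4\cdot2^j}.
\]
Since $P^t\to\Pi$ exponentially fast, there is $J\ge1$ with $\|\nabla P_Jv\|_\infty\le\theta_J$ for all admissible $v$. Define
\[
\phi_0(t)=\min\{1,(|t|^{k+1}-\eta^{k+1})_+\},\qquad\phi_j(t)=t\cdot\one[|t|>16\theta_j]\quad(j\ge1).
\]

\emph{The dictionary.} An atom of level $j$ is a vector $\ell a_j\nabla P_j\one_z$, where $z$ is a vertex and $\ell$ is a nonzero integer. Its cost is $10|\ell|2^j\ln D$. A ball of radius $2^j-1$ has at most $D^{2^j}$ vertices. So an atom has support of size at most $D^{2^j+1}\le1/\omega_j$, and the atoms of level $j$ have mass $8D^{-9\cdot2^j}\le\omega_j-\omega_{j+1}$.

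Let $\mathcal D_J$ be empty. For $j=J-1,\dots,0$, obtain $\mathcal D_j$ by applying Lemma \ref{lem:closure}, with $\phi_j$ and $\omega_j$, to $\mathcal D_{j+1}$ together with the atoms of level $j$. Our dictionary is $\mathcal D_0$, whose mass is $D^{-4}\le1/16$.

\emph{Rounding.} Fix $v$, and let $b=B/D$ and $u_j=(I-P^{2^j})v$, so that $P_jv=P_{j+1}v+P_ju_j$. Jensen's inequality gives $\|(I-P)v\|_k^k\le b$. As $P$ contracts $\ell_k$, it follows that $\|(I-P^t)v\|_k\le tb^{1/k}$. Also $\|\nabla f\|_k\le2D^{1/k}\|f\|_k$ for every $f$. Hence
\begin{equation}\label{eq:norms}
\|u_j\|_k\le2^jb^{1/k},\qquad\|\nabla P_jv\|_k\le2^{j+1}B^{1/k}.
\end{equation}
For $0\le j<J$, let $\tilde u_j$ be $u_j$ with all entries of absolute value at most $\theta_j$ set to zero. Then $\|\tilde u_j\|_1\le\theta_j^{1-k}\|u_j\|_k^k\le R_jb$. Round each entry of $\tilde u_j$, independently and without bias, to one of the two neighboring multiples of $a_j$, and call the result $\hat u_j$. The entry at $z$ has expected absolute value $|\tilde u_j(z)|$ and variance at most $a_j|\tilde u_j(z)|$.

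Call a vertex \emph{bad} if $|(P_j-\Pi)(\tilde u_j-\hat u_j)|$ exceeds $\theta_j$ there for some $j$. Call an edge bad if it has a bad endpoint, and \emph{good} otherwise. By Lemma \ref{lem:heat} and Chebyshev's inequality, the expected number of bad vertices is
\[
\lesssim\sum_j\theta_j^{-2}a_jR_j2^{-jr}b=\zeta b\sum_j2^{-j}.
\]
Moreover, $\sum_j2^j\|\hat u_j\|_1/a_j$ has expectation at most $2\zeta^{-2k-3}b$. By Markov's inequality we can fix an outcome with
\begin{equation}\label{eq:outcome}
\#\{\text{bad edges}\}\lesssim\zeta B,\qquad\sum_j2^j\|\hat u_j\|_1/a_j\lesssim\zeta^{-2k-3}b.
\end{equation}

\emph{The error.} Set $g_J=0$, and for $j=J-1,\dots,0$ put
\[
\tilde g_j=g_{j+1}+\nabla P_j\hat u_j,\qquad g_j=\phi_j(\tilde g_j).
\]
We take $y=g_0$. On a good edge, $|\nabla P_j(u_j-\hat u_j)|\le4\theta_j$. Downward induction then shows that, on good edges,
\begin{equation}\label{eq:track}
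|\tilde g_j-\nabla P_jv|\le12\theta_j\quad(0\le j<J),\qquad|g_j-\nabla P_jv|\le32\theta_j\quad(1\le j\le J).
\end{equation}
Indeed, $32\theta_{j+1}+4\theta_j=12\theta_j$, and for $j\ge1$ the map $\phi_j$ moves a number by at most $16\theta_j$.

In particular, $|\tilde g_0-\nabla v|\le12\zeta\le\eta/2$ on good edges. The function $\phi_0$ is $O(1)$-Lipschitz and vanishes on $[-\eta,\eta]$. So on a good edge, $y-\phi_0(\nabla v)$ is $O(\zeta)$, and it is zero unless $|\nabla v|\ge\eta/2$, which happens on at most $(2/\eta)^kB$ edges. On a bad edge the difference is at most $1$ in absolute value. Thus $\|y-\phi_0(\nabla v)\|_1\lesssim\eta B$. Since $|\phi_0(t)-|t|^{k+1}|\le\eta|t|^k$ for $|t|\le1$, the error bound follows.

\emph{The price.} Let $j\ge1$. By \eqref{eq:track}, a good edge in the support of $g_j$ has $|\nabla P_jv|>4\theta_j$. So $|\supp g_j|\lesssim R_jB$ by \eqref{eq:norms} and \eqref{eq:outcome}. For $0\le j<J$, Lemma \ref{lem:closure} shows that the $\mathcal D_j$-price of $g_j$ exceeds the $\mathcal D_{j+1}$-price of $g_{j+1}$ by at most
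\[
\omega_j|\supp g_{j+1}|+(10\cdot2^j\ln D+1)\|\hat u_j\|_1/a_j.
\]
We sum over $j$, using \eqref{eq:outcome} and $\omega_jB\le2^{-2^j}b$. The price of $y$ is then
\[
\lesssim\zeta^{-2k-3}b\ln D\lesssim D^{-1/2}(\ln D)B\lesssim\eta^2B.\qedhere
\]
\end{proof}

To choose the new weights we use three known results. The first extends the MSS theorem. In the other two, $\Gamma_N$ denotes standard Gaussian measure on $\R^N$.
\begin{enumerate}
\item[(F1)] (Kyng, Luh, and Song \cite{KLS}.) Let $X_i$ be independent real random variables with finite support, and let $u_i$ be real vectors. Some outcome satisfies
\[
\Bigl\|\sum_i(X_i-\E X_i)u_iu_i^T\Bigr\|\le4\Bigl\|\sum_i\mathrm{Var}(X_i)(u_iu_i^T)^2\Bigr\|^{1/2}.
\]
\item[(F2)] (Khatri \cite{Kh} and \v Sid\'ak \cite{Si}.) If $\mathcal K$ is closed, convex, and symmetric, and $\mathcal S$ is a symmetric strip, then $\Gamma_N(\mathcal K\cap\mathcal S)\ge\Gamma_N(\mathcal K)\Gamma_N(\mathcal S)$.
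\item[(F3)] (Reis and Rothvoss \cite{RR23}.) For each $\alpha>0$ there is $C_\alpha$ with the following property. If $\mathcal K$ is closed, convex, and symmetric, and $\Gamma_N(\mathcal K)\ge e^{-\alpha N}$, then some $x\in C_\alpha\mathcal K\cap[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$.
\end{enumerate}

\begin{lemma}\label{lem:step}
If $m\ge2n$, then $G$ has a reweighted subgraph with at most $15m/16$ edges that is an $O(\sqrt{n/m})$-spectral approximation and an $(O((n/m)^{c_p}),p)$-approximation of $G$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pieces}, and equip each piece with the dictionary of Lemma \ref{lem:dict}. For $e=\{a,b\}$ let $u_e=\sqrt{w_e}\,(L_G^+)^{1/2}(\one_a-\one_b)$, where $L_G^+$ is the pseudoinverse. Then $\sum_eu_eu_e^T\preceq I$, so the leverage scores $\|u_e\|^2$ sum to at most $n$. Let $F$ be the set of target edges with leverage score at most $4n/m$. Then $|F|\ge m/4$.

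Consider the set
\[
\mathcal K_0=\Bigl\{x\in[-1,1]^F:\Bigl\|\sum_{e\in F}x_eu_eu_e^T\Bigr\|\le4\sqrt{n/m}\Bigr\}.
\]
By (F1), applied to Bernoulli variables with arbitrary means, $[0,1]^F\subseteq\{0,1\}^F+\mathcal K_0$. As in \cite{LSV}, it follows that $\mathcal K_0$ has volume at least $2^{-|F|}$. The Gaussian density on $[-1,1]^F$ is at least $(2\pi e)^{-|F|/2}$, so $\mathcal K_0$ has Gaussian measure at least $e^{-3|F|}$.

For a piece $K$, let $x^K\in\R^{E(K)}$ equal $x_ew_e/W_K$ on the targets of $K$ that lie in $F$, and zero elsewhere. For every member $g$ of the dictionary of $K$, impose the constraint
\begin{equation}\label{eq:strip}
|\langle x^K,g\rangle|\le2\sqrt{2\cost(g)}\,\|g\|_2.
\end{equation}
This strip has Gaussian measure at least $1-\exp(-\cost(g))$, and it is the whole space unless $g$ is nonzero on a target of $K$ in $F$. Over all nontrivial strips, the numbers $\exp(-\cost(g))$ are at most $1/16$ each and sum to at most $|F|/16$. By (F2), the intersection of $\mathcal K_0$ with all the strips has measure at least $e^{-4|F|}$.

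Take the vector $x$ given by (F3) for this intersection. After negating $x$ if necessary, at least $|F|/4\ge m/16$ of its coordinates equal $-1$. Extend $x$ by zero, and give each edge $e$ the weight $(1+x_e)w_e$. The size bound and the spectral bound follow.

It remains to check the $p$-energy. Fix a piece $K$, and let $v$, $B$, and $y$ be as in Lemma \ref{lem:dict}. Then $\|y\|_2^2\le\|y\|_1\lesssim B$. The vector $x$ satisfies \eqref{eq:strip} up to a constant factor. Summing over the disjointly supported members that make up $y$, and applying Cauchy-Schwarz, we get $|\langle x^K,y\rangle|\lesssim\eta B$. As $\|x^K\|_\infty\le2$, this gives
\begin{equation}\label{eq:onescale}
\bigl|\langle x^K,|\nabla v|^{p+2}\rangle\bigr|\lesssim\eta\sum_{e\in E(K)}|\nabla v(e)|^{p+1}.
\end{equation}
Given $f:V\to\R$, lift it to the vertex copies and take $v=\frac12\cos(\lambda f+\varphi)$. For $s>p$,
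\[
\int_0^\infty\!\!\int_0^{2\pi}|\nabla v(e)|^s\,d\varphi\,\frac{d\lambda}{\lambda^{p+1}}
=\int_0^{2\pi}|\sin\varphi|^s\,d\varphi\int_0^\infty\Bigl|\sin\frac{\lambda\nabla f(e)}2\Bigr|^s\frac{d\lambda}{\lambda^{p+1}}
=C_{s,p}|\nabla f(e)|^p
\]
with $0<C_{s,p}<\infty$. Integrating \eqref{eq:onescale} therefore gives $|\langle x^K,|\nabla f|^p\rangle|\lesssim\eta\sum_{e\in E(K)}|\nabla f(e)|^p$. Multiply by $W_K$ and sum over the pieces. By the third property in Lemma \ref{lem:pieces},
\[
\Bigl|\sum_ex_ew_e|\nabla f(e)|^p\Bigr|\lesssim\eta\sum_ew_e|\nabla f(e)|^p,
\]
and $\eta\le(n/m)^{c_p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:p}]
Apply Lemma \ref{lem:step} repeatedly until at most $C_0n/\epsilon^2$ edges remain, where $C_0\ge2$. The edge counts fall geometrically. Hence the spectral errors of the steps sum to $O(\epsilon/\sqrt{C_0})$, and their $p$-energy errors sum to $O((\epsilon^2/C_0)^{c_p})$. Relative errors with sum $s\le1$ compose to a relative error of at most $2s$. So it is enough to take $C_0$ large in terms of $p$.
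\end{proof}

\section{Inner-product approximations for swap correlations}\label{sec:swap}

From now on all implied constants are absolute. Let $S_{xy}$ be the operator that exchanges the tensor factors labeled $x$ and $y$, with $S_{xx}=I$. A \emph{swap matrix} is a matrix of the form $M_{xy}=\langle\xi,S_{xy}\xi\rangle$, where $\xi$ is a unit vector in $(\C^q)^{\otimes V}$ for some $q$. It is real and symmetric. This section proves the following theorem.

\begin{theorem}\label{th:swap}
For every swap matrix $M$ and every $0<\eta<1$, there are vectors $u_x,v_x$ $(x\in V)$ in a real Euclidean space, of squared norm $O(\eta^{-111})$, such that $|M_{xy}-\langle u_x,v_y\rangle|\le\eta$ for all $x,y\in V$.
\end{theorem}

Expanding $S_{xy}$ in matrix units represents the off-diagonal entries exactly, but with vectors of squared norm $q$. To remove $q$, we compare different sites through their joint states with a common random set of other sites.

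Fix $\xi$ and introduce a new label $0$. We work with block-diagonal operators $\theta=(\theta_U)_{U\subseteq V}$ on the space $\bigoplus_{U\subseteq V}(\C^q)^{\otimes(U\cup\{0\})}$. Their operator, trace, and Hilbert-Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. For $y\notin U$, let $\theta_U^y$ be the operator on $(\C^q)^{\otimes V}$ that acts as $\theta_U$ on the sites $U\cup\{y\}$, with $y$ in the role of $0$, and as the identity elsewhere. Note that
\begin{equation}\label{eq:conj}
\theta_U^yS_{yz}=S_{yz}\theta_U^z\qquad(y,z\notin U).
\end{equation}
Let $U$ be a uniformly random subset of $V$. Define block-diagonal Hermitian operators $\rho_y$ and $A_y$ by
\[
\Tr(\rho_y\theta)=\E\bigl[\langle\xi,\theta_U^y\xi\rangle\bigm|y\notin U\bigr]\quad\text{for all }\theta,\qquad(A_y)_U=2\cdot\one[y\in U]\,S_{0y}.
\]
Each $\rho_y$ is positive semidefinite with trace $1$, and
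\begin{equation}\label{eq:M}
\Tr(\rho_xA_y)=M_{xy}\qquad(x\ne y).
\end{equation}
We also use the seminorms $\|\theta\|_{(y)}=\Tr(\rho_y\theta^*\theta)^{1/2}$. Two applications of Cauchy-Schwarz give
\begin{equation}\label{eq:CS}
|\Tr(\rho_y\theta)|^4\le\|\theta^*\theta\|_{(y)}^2.
\end{equation}

Fix $0<\delta\le1$. Call $a\in\R^V$ \emph{spread} if $\sum_y|a_y|\le1$ and $\sum_ya_y^2\le\delta^2$. For such $a$, put $\rho_a=\sum_ya_y\rho_y$ and $A_a=\sum_ya_yA_y$, so that $\|\rho_a\|_1\le1$ and $\|A_a\|\le2$. We write $|a|$ for the entrywise absolute value, which is also spread.

\begin{lemma}\label{lem:slide}
If $a$ and $b$ are spread, then for all $\theta$ and $y$,
\begin{align}
\|A_a\rho_b-\rho_aA_b\|_1&\le4\delta,\label{eq:slide}\\
\|\theta A_a\|_{(y)}&\le2\Tr(\rho_{|a|}\theta^*\theta)^{1/2}+2\delta\|\theta\|.\label{eq:replace}
\end{align}
\end{lemma}

\begin{proof}
Given $y\notin U$, the variables $\one[z\in U]-\one[z\notin U]$ for $z\ne y$ are independent uniform signs. Therefore
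\begin{equation}\label{eq:lln}
(A_a)_U^y\,\xi=2\sum_{z\notin U,\,z\ne y}a_zS_{yz}\xi+r_U,\qquad\E\bigl[\|r_U\|^2\bigm|y\notin U\bigr]\le4\delta^2.
\end{equation}
Let $\|\theta\|\le1$. By \eqref{eq:lln}, the number $\Tr(\theta A_a\rho_b)=\sum_yb_y\Tr(\rho_y\theta A_a)$ is within $2\delta$ of
\[
4\sum_{y\ne z}b_ya_z\,\E\bigl[\one[y,z\notin U]\,\langle\xi,\theta_U^yS_{yz}\xi\rangle\bigr].
\]
Likewise, $\Tr(\theta\rho_aA_b)=\sum_za_z\E[\langle(A_b)_U^z\xi,\theta_U^z\xi\rangle\mid z\notin U]$ is within $2\delta$ of the same sum with $S_{yz}\theta_U^z$ in place of $\theta_U^yS_{yz}$. The two sums agree by \eqref{eq:conj}. This proves \eqref{eq:slide}.

For \eqref{eq:replace}, apply $\theta_U^y$ to \eqref{eq:lln} and take the root mean square given $y\notin U$. The term $r_U$ contributes at most $2\delta\|\theta\|$. By \eqref{eq:conj} and convexity, the other term has squared norm at most $4\sum_{z\notin U}|a_z|\,\|\theta_U^z\xi\|^2$. The unconditional mean of this bound is $2\Tr(\rho_{|a|}\theta^*\theta)$, and conditioning on $y\notin U$ at most doubles it.
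\end{proof}

A \emph{word} is a sequence $\wa=(a_1,\dots,a_\ell)$ of spread vectors with $1\le\ell\le7$. Put
\[
A_\wa=A_{a_1}\cdots A_{a_\ell},\qquad\tau(\wa)=\Tr(\rho_{a_1}A_{a_2}\cdots A_{a_\ell}).
\]
If one factor $A_{a_i}$ of $A_\wa$ is replaced by $\rho_{a_i}$, then by \eqref{eq:slide} the result is independent of $i$ up to $O(\delta)$ in trace norm. We call a change of $i$ \emph{sliding}. In particular, rotating a word cyclically changes $\tau$ by $O(\delta)$.

We will factor $\tau$ by taking square roots. Let $s(t)=\operatorname{sign}(t)\sqrt{|t|}$. The next lemma is a case of Ricard's estimates for noncommutative Mazur maps \cite{Ri}, and we include the short argument.

\begin{lemma}\label{lem:mazur}
For Hermitian $X,Y$ and any $T$, we have $\|s(X)T-Ts(Y)\|_2^2\lesssim\|T\|\,\|XT-TY\|_1$.
\end{lemma}

\begin{proof}
We may assume $\|T\|\le1$ and prove the bound without that factor. Split $T$ into four blocks using the nonnegative and negative spectral subspaces of $X$ and $Y$. This reduces us, after a change of sign, to the cases $X\succeq0\succeq Y$ and $X,Y\succeq0$.

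In the first case, $(s(x)-s(y))^2\le2(x-y)$ for all eigenvalues $x$ of $X$ and $y$ of $Y$. Computing in eigenbases, the left side is at most $2\Tr(T^*(XT-TY))\le2\|XT-TY\|_1$.

In the second case, let $W=X\oplus Y$ and $B=\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$. The matrix $Q=(B-i)(B+i)^{-1}$ is unitary, and $[F,Q]=2i(B+i)^{-1}[F,B](B+i)^{-1}$ for every $F$. The Powers-St\o rmer inequality \cite{PS} states that $\|\sqrt W-\sqrt{W'}\|_2^2\le\|W-W'\|_1$ for $W,W'\succeq0$. With $W'=QWQ^*$ it gives
\[
\|[\sqrt W,B]\|_2^2\le\|[\sqrt W,Q]\|_2^2\le\|[W,Q]\|_1\le2\|[W,B]\|_1.
\]
The off-diagonal blocks of these commutators give the claim.
\end{proof}

\begin{lemma}\label{lem:factor}
One can assign an operator $\alpha_\wa$ to each word $\wa$, and an operator $\beta_\wb$ to each word $\wb$ of length at least $2$, so that $\|\alpha_\wa\|_2,\|\beta_\wb\|_2\lesssim1$ and
\[
|\tau(\wa\wb)-\Tr(\alpha_\wa\beta_\wb)|\lesssim\delta^{1/6}
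\]
whenever the concatenation $\wa\wb$ has length at most $7$.
\end{lemma}

\begin{proof}
Let $\kappa=\delta^{1/3}$, and write $\approx$ for equality up to $O(\kappa)$ in trace norm. Put $g(t)=t/(t^2+\kappa^2)$ and $h(t)=tg(t)$. Then $|g|\le1/\kappa$, $0\le h\le1$, and $|th(t)-t|\le\kappa$. For a spread vector $a$, define the Hermitian operator
\[
X_a=\tfrac12\bigl(g(A_a)\rho_a+\rho_ag(A_a)\bigr).
\]
By \eqref{eq:slide}, $\|[A_a,\rho_a]\|_1\le4\delta$. Since $g(t)$ is the average of $(t+i\kappa)^{-1}$ and $(t-i\kappa)^{-1}$, we get $\|[g(A_a),\rho_a]\|_1\le4\delta/\kappa^2=4\kappa$. So for all spread $a$ and $b$,
\begin{equation}\label{eq:XA}
X_aA_b\approx g(A_a)\rho_aA_b\approx h(A_a)\rho_b.
\end{equation}
In particular $\|X_aA_b\|_1\lesssim1$, and hence
\begin{equation}\label{eq:HS}
\|s(X_a)A_b\|_2^2=\bigl\||X_a|^{1/2}A_b\bigr\|_2^2=\Tr(A_b|X_a|A_b)\le\|A_b\|\,\|X_aA_b\|_1\lesssim1.
\end{equation}
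Taking adjoints gives the same bounds with $A_b$ on the left.

Now let $a$ and $b$ be the first letters of $\wa$ and $\wb$. Write $A_\wa=A_aA'$ and $A_\wb=A_bA''$, where $A''$ is a nonempty product. Define
\[
\alpha_\wa=|X_a|^{1/2}A_aA',\qquad\beta_\wb=A_b\,s(X_b)A''.
\]
Each depends only on its own word, and the norm bounds follow from \eqref{eq:HS}.

Let $T=A_aA'A_b$. Using \eqref{eq:XA} or its adjoint, then sliding, and then $|th(t)-t|\le\kappa$, we find
\begin{align*}
X_aT&\approx h(A_a)\rho_aA'A_b\approx h(A_a)A_aA'\rho_b\approx A_aA'\rho_b,\\
TX_b&\approx A_aA'\rho_bh(A_b)\approx\rho_aA'A_bh(A_b)\approx\rho_aA'A_b.
\end{align*}
One more slide shows that $X_aT\approx TX_b$. By Lemma \ref{lem:mazur}, $\|s(X_a)T-Ts(X_b)\|_2\lesssim\sqrt\kappa$. The first line also gives
\[
\tau(\wa\wb)=\Tr(X_aTA'')+O(\kappa)=\Tr\bigl(|X_a|^{1/2}s(X_a)TA''\bigr)+O(\kappa).
\]
Replacing $s(X_a)T$ by $Ts(X_b)$ turns the last trace into $\Tr(\alpha_\wa\beta_\wb)$. The change is $O(\sqrt\kappa)$, because $\|A''|X_a|^{1/2}\|_2\lesssim1$ by \eqref{eq:HS}.
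\end{proof}

\begin{remark}
Lemma \ref{lem:factor} handles averages over many sites, whereas $M_{xy}$ involves two single sites. Inequality \eqref{eq:replace} closes this gap: its left side refers to one site $y$, and its right side only to a spread vector. We use it twice below, once for the rows and once for the columns.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:swap}]
Let $\mathcal G$ be the set of matrices $(\langle u_x,v_y\rangle)_{x,y\in V}$ formed from real vectors of norm at most $1$. This set is compact, convex, and symmetric. It is closed under the entrywise product $\circ$, as one sees by taking tensor products. For a real matrix $Z$, put $|Z|_1=\sum_{x,y}|Z_{xy}|$ and $|Z|_{\mathcal G}=\max_{N\in\mathcal G}\langle Z,N\rangle\le|Z|_1$. We will show that
\begin{equation}\label{eq:dual}
|\langle Z,M\rangle|\lesssim|Z|_{\mathcal G}^{1/112}\,|Z|_1^{111/112}.
\end{equation}
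By the weighted arithmetic-geometric mean inequality, this implies $\langle Z,M\rangle\le C\eta^{-111}|Z|_{\mathcal G}+\eta|Z|_1$ for all $Z$ and an absolute constant $C$. The separation theorem then places $M$ in $C\eta^{-111}\mathcal G+[-\eta,\eta]^{V\times V}$, as required.

\emph{Reduction to spread rows.} Normalize $|Z|_1=1$ and take $\delta=|Z|_{\mathcal G}^{6/7}$. Let $\mu_x$ and $\nu_y$ be the absolute row and column sums of $Z$. These are probability vectors, and we omit zero rows and columns from the sums below.

Call a position $(x,y)$ \emph{heavy} if $x=y$ or $|Z_{xy}|>\delta^2\mu_x$. Each row has at most $2\delta^{-2}$ heavy positions. Any matrix $N$ supported on heavy positions, with entries in $[-1,1]$, lies in $(\sqrt2/\delta)\mathcal G$: pair its rows with the standard basis vectors. Thus $|Z\circ N|_{\mathcal G}\lesssim|Z|_{\mathcal G}/\delta=\delta^{1/6}$. Let $Y$ be $Z$ with its heavy entries set to zero. Taking $N$ to be the indicator of the heavy positions, and then the restriction of $M$ to them, we get
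\begin{equation}\label{eq:light}
|Y|_{\mathcal G}\lesssim\delta^{1/6},\qquad|\langle Z-Y,M\rangle|\lesssim\delta^{1/6}.
\end{equation}
The vectors $a^x=(Y_{xy}/\mu_x)_y$ and $b^x=|a^x|$ are spread. Let $\sigma=|\langle Y,M\rangle|$.

\emph{The rows.} By \eqref{eq:M}, $\sigma=|\sum_x\mu_x\Tr(\rho_xA_{a^x})|$. Apply Jensen's inequality, then \eqref{eq:CS}, and then \eqref{eq:replace} with $\theta=A_{a^x}$. This gives
\[
\sigma^4\le\sum_x\mu_x\|A_{a^x}^2\|_{(x)}^2\lesssim\sum_x\mu_x\,\tau(b^x,a^x,a^x)+\delta^2.
\]
Rotate the word to $(a^x,a^x,b^x)$ and expand $\rho_{a^x}$ as a sum over sites. We obtain
\begin{equation}\label{eq:rows}
\sigma^4\lesssim\Bigl|\sum_y\nu_y\Tr(\rho_y\Theta_y)\Bigr|+\delta,\qquad\text{where}\quad\Theta_y=\sum_x\frac{Y_{xy}}{\nu_y}A_{a^x}A_{b^x}.
\end{equation}
Note that $\|\Theta_y\|\le4$.

\emph{The columns.} By \eqref{eq:CS}, convexity, and \eqref{eq:replace} with $\theta=\Theta_y^*A_{a^z}$ and $a=b^z$,
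\begin{align*}
|\Tr(\rho_y\Theta_y)|^4&\le\sum_z\frac{|Y_{zy}|}{\nu_y}\,\|\Theta_y^*A_{a^z}A_{b^z}\|_{(y)}^2\\
&\lesssim\sum_z\frac{|Y_{zy}|}{\nu_y}\Tr\bigl(\rho_{b^z}A_{a^z}\Theta_y\Theta_y^*A_{a^z}\bigr)+\delta^2.
\end{align*}
Raise \eqref{eq:rows} to the fourth power, apply Jensen's inequality, and expand $\Theta_y\Theta_y^*$:
\[
\sigma^{16}\lesssim\sum_{x,y}Y_{xy}\sum_{x',z}\frac{Y_{x'y}|Y_{zy}|}{\nu_y^2}\,\tau(b^z,a^z,a^x,b^x,b^{x'},a^{x'},a^z)+\delta^2.
\]
For each $y$, the inner coefficients have absolute sum at most $1$. Rotate the word so that it reads $(a^x,b^x)$ followed by $(b^{x'},a^{x'},a^z,b^z,a^z)$, and apply Lemma \ref{lem:factor} to these two parts. The first part depends only on $x$. After summing over $x'$ and $z$, the operator from the second part depends only on $y$. So there are operators $\alpha_x$ and $\beta_y$ of Hilbert-Schmidt norm $O(1)$ with
\[
\sigma^{16}\lesssim\Bigl|\sum_{x,y}Y_{xy}\operatorname{Re}\Tr(\alpha_x\beta_y)\Bigr|+\delta^{1/6}\lesssim|Y|_{\mathcal G}+\delta^{1/6}.
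\]
Together with \eqref{eq:light}, this gives $|\langle Z,M\rangle|\lesssim\delta^{1/96}=|Z|_{\mathcal G}^{1/112}$, which is \eqref{eq:dual}.
\end{proof}

\section{Extension to all representations}\label{sec:gen}

We now connect the two previous sections. Fix $L=453$ and $p=2L$.

\begin{theorem}\label{th:transfer}
There are absolute constants $\delta_0,c'>0$ such that, for $0<\delta\le\delta_0$, every $(\delta,p)$-approximation of a weighted graph $G$ is an $O(\delta^{c'})$-interchange approximation of $G$.
\end{theorem}

Fix a unitary representation $\pi$ and a vector $\psi$ in it. Put $d(x,x)=0$ and
\[
d(x,y)=\bigl\langle\psi,\bigl(I-\pi((x\,y))\bigr)\psi\bigr\rangle\qquad(x\ne y),
\]
so that $\langle\psi,\Delta_G^\pi\psi\rangle=\sum_ew_ed(e)$. The error in Theorem \ref{th:swap} is additive, while we need a relative error even where $d$ is tiny. The next lemma lets us magnify any scale of $d$.

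\begin{lemma}\label{lem:metric}
The function $\sqrt d$ satisfies the triangle inequality, and $(e^{-td(x,y)})_{x,y\in V}$ is a swap matrix for every $t>0$.
\end{lemma}

\begin{proof}
Restrict $\pi$ to the permutations of three given points and decompose it into irreducible representations. On these points, $d$ is the sum of the corresponding functions for the components of $\psi$. A trivial component contributes zero, and a sign component contributes the same value to all three pairs. A two-dimensional component lies inside the permutation representation, so it contributes $|f(x)-f(y)|^2$ for some $f$. Each contribution is the square of a pseudometric, and by Minkowski's inequality so is their sum.

The function $\sigma\mapsto\operatorname{Re}\langle\psi,\pi(\sigma)\psi\rangle$ is positive definite on $\mathfrak S_V$. By the Schur product theorem, so is
\[
\varphi(\sigma)=\exp\bigl(t\operatorname{Re}\langle\psi,\pi(\sigma)\psi\rangle-t\|\psi\|^2\bigr),
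\]
and $\varphi(\mathrm{id})=1$. On a finite group, every such function has the form $\langle\xi,\sigma\xi\rangle$ for a unit vector $\xi$ in the regular representation. That representation sits inside $(\C^n)^{\otimes V}$ as the span of the basis tensors with distinct indices.
\end{proof}

We also need nearby points to receive nearby vectors.

\begin{lemma}\label{lem:holder}
For $t>0$ and $0<\eta<1$, there are real vectors $u_x,v_x$ such that, for all $x,y\in V$,
\begin{gather}
\bigl|\tfrac12\langle u_x-u_y,v_x-v_y\rangle-(1-e^{-td(x,y)})\bigr|\le6\eta,\label{eq:approx}\\
\|u_x-u_y\|^2+\|v_x-v_y\|^2\lesssim\eta^{-112}\min\{1,td(x,y)\}^{1/2}.\label{eq:holder}
\end{gather}
\end{lemma}

\begin{proof}
Let $M_{xy}=e^{-td(x,y)}$. Take vectors $u'_x,v'_x$ from Theorem \ref{th:swap}, with squared norms at most $R=O(\eta^{-111})$. The map $s\mapsto e^{-ts^2}$ is $\sqrt t$-Lipschitz, so Lemma \ref{lem:metric} gives
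\[
\lambda(x,y):=\max_z|M_{xz}-M_{yz}|\le\min\{1,td(x,y)\}^{1/2}.
\]
Let $u_x$ minimize
\[
F_x(u)=\max_z|M_{xz}-\langle u,v'_z\rangle|+\frac\eta R\|u\|^2.
\]
Then $F_x(u_x)\le F_x(u'_x)\le2\eta$. Strong convexity gives $F_x(u_y)\ge F_x(u_x)+(\eta/R)\|u_x-u_y\|^2$. Add this to the same inequality with $x$ and $y$ exchanged, and use $|F_x-F_y|\le\lambda(x,y)$. The result is $\|u_x-u_y\|^2\le(R/\eta)\lambda(x,y)$.

Next, let $v_y$ minimize $\max_z|M_{zy}-\langle u_z,v\rangle|+(\eta/R)\|v\|^2$. Testing $v'_y$ shows that the minimum is at most $3\eta$, and the same argument bounds $\|v_x-v_y\|^2$. This proves \eqref{eq:holder}. Finally, $|M_{xy}-\langle u_x,v_y\rangle|\le3\eta$ for all $x$ and $y$, and $M_{xx}=1$. Expanding the inner product gives \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:transfer}]
Let $H$ be a $(\delta,p)$-approximation of $G$, with weights $w'$. Below, $e$ ranges over all pairs of vertices, and absent edges have weight zero. For a standard Gaussian vector $g$, the mean of $|\langle g,z\rangle|^p$ is a fixed multiple of $\|z\|^p$. So the hypothesis extends to every map $f$ from $V$ into a Euclidean space:
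\begin{equation}\label{eq:vector}
\Bigl|\sum_e(w'_e-w_e)\|\nabla f(e)\|^{2L}\Bigr|\le\delta\sum_ew_e\|\nabla f(e)\|^{2L}.
\end{equation}
Put $c'=1/(112L+1)$ and $\eta=\delta^{c'}$. Fix $t>0$, take $u$ and $v$ from Lemma \ref{lem:holder}, and write
\[
N_e=\tfrac12\langle\nabla u(e),\nabla v(e)\rangle,\qquad y_e=1-e^{-td(e)},\qquad s_e=\min\{1,td(e)\}.
\]

We first show that the two graphs nearly agree on $N_e^L$. Let $f_\pm=(u\pm v)/\sqrt8$. Then $N_e^L$ is the value at $\lambda=-1$ of the polynomial
\[
\bigl(\|\nabla f_+(e)\|^2+\lambda\|\nabla f_-(e)\|^2\bigr)^L.
\]
By interpolation, it is a fixed linear combination of the values at $\lambda=0,1,\dots,L$. To each of these we apply \eqref{eq:vector} with $f=(f_+,\sqrt\lambda f_-)$. Using \eqref{eq:holder}, we get
\begin{equation}\label{eq:main}
\Bigl|\sum_e(w'_e-w_e)N_e^L\Bigr|\lesssim\delta\eta^{-112L}\sum_ew_es_e^{L/2}\le\eta\sum_ew_es_e^2.
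\end{equation}

Next we claim that $|N_e^L-y_e^L|\lesssim\eta s_e^2$. We have $0\le y_e\le s_e$, and $|N_e-y_e|\le6\eta$ by \eqref{eq:approx}. If $s_e\ge\eta$, then $|N_e|\le7s_e$, so the difference is $O(\eta s_e^{L-1})$. If $s_e<\eta$, then $y_e^L\le\eta s_e^2$ and $|N_e|\le7\eta$. In that case we bound four of the factors of $N_e^L$ by \eqref{eq:holder} and obtain
\[
|N_e|^L\lesssim\eta^{L-4}\bigl(\eta^{-112}s_e^{1/2}\bigr)^4=\eta s_e^2.
\]
This proves the claim. Combining it with \eqref{eq:main}, we have for every $t>0$
\[
\Bigl|\sum_e(w'_e-w_e)\bigl(1-e^{-td(e)}\bigr)^L\Bigr|\lesssim\eta\sum_e(w_e+w'_e)\min\{1,td(e)\}^2.
\]

Finally, integrate against $dt/t^2$. For $a\ge0$,
\[
\int_0^\infty(1-e^{-ta})^L\,\frac{dt}{t^2}=C_La,\qquad\int_0^\infty\min\{1,ta\}^2\,\frac{dt}{t^2}=2a,
\]
where $0<C_L<\infty$. Hence
\[
\bigl|\langle\psi,(\Delta_H^\pi-\Delta_G^\pi)\psi\rangle\bigr|\lesssim\eta\,\langle\psi,(\Delta_G^\pi+\Delta_H^\pi)\psi\rangle.
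\]
The implied constant does not depend on $\pi$ or $\psi$. If $\delta_0$ is small enough, rearranging gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem \ref{th:p} with $p=906$ and accuracy $\epsilon/C_1$, where $C_1\ge1$ is an absolute constant. The resulting subgraph has $O(n/\epsilon^2)$ edges and is an $\epsilon$-spectral approximation of $G$. For large $C_1$, Theorem \ref{th:transfer} applies and bounds its interchange error by $O((\epsilon/C_1)^{c})$, where $c=c_pc'$. Increasing $C_1$ if necessary makes this at most $\epsilon^c$.
\end{proof}

\section{Conclusions \& Further Directions}

A linear number of edges is enough to approximate a graph in all unitary representations of the symmetric group at once, while retaining the spectral guarantee of Theorem \ref{th:BSS}. We have not shown that $O(n/\epsilon^2)$ edges give interchange error $\epsilon$. Our proof yields only $c\approx6\cdot10^{-12}$, and we made no attempt to improve this. Whether one can take $c=1$ is the main question left open. A natural first step is to decide whether Theorem \ref{th:swap} holds with no error and with vectors of bounded norm.

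It would also be interesting to know whether Theorem \ref{th:transfer} holds for $p=2$. Our proof uses a larger exponent to make the integral over scales converge. A positive answer would make every sufficiently accurate spectral sparsifier an interchange sparsifier, and the known algorithms would then construct the subgraphs of Corollary \ref{cor:main} efficiently.

\end{document}
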